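# How Simple Can the Lower Bounds for Slowly Time-Varying Networks Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Metelev, Rogozin, Kovalev and Gasnikov proved communication lower bounds for decentralized optimization when a polynomial, logarithmic or constant number of links changes per round. We give a short, self-contained proof of all three bounds. Their statements constrain only the average objective, and in that form they follow from one lemma and a static hypercube. For the stronger form, which constrains every local objective, the same lemma applies to two binary trees joined at a moving node. This network changes at most six edges per round and gives a bound linear in the condition number of the unweighted Laplacian.

## 1. Introduction

The problem under study is

$$
\min_x\ f(x)=\frac1n\sum_{v\in\mathcal V}f_v(x),\tag{1}
$$

where $\mathcal V$ is a set of $n$ nodes and the smooth convex function $f_v$ is known only to node $v$. The cost of a method is the number of rounds in which neighbours exchange vectors.

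### 1.1. Time-Varying Networks

The links may differ from one round to the next. Let $\chi$ be the worst condition number of the network. Optimal methods pay a factor $\sqrt\chi$ on a fixed network and a factor $\chi$ on one that changes freely. The question is which factor applies when only a few links change at a time.

### 1.2. Related work

The static lower bound is due to Scaman et al. (2017), and the unrestricted one to Kovalev et al. (2021). Both divide the quadratic of Nesterov (2004) between two groups of nodes, as do Arjevani & Shamir (2015). We use the same device.

Metelev et al. (2023a) proved the three bounds considered here. They use three graph families: Bethe trees, binary trees and nested paths. Vertex-swapping procedures generate the graph sequences, two lemmas control the boundary of the informed set, and eigenvalue estimates are imported from four other papers.

The closest later work is Metelev et al. (2023b). It obtains the factor $\chi$ with two edge changes per round, using two stars whose connecting node is replaced in every round. Our back-and-forth schedule is theirs, and a similar network is the spooling graph of Dinitz et al. (2015). Their proof needs specially chosen edge weights. With unit weights their graphs have condition number of order $n^2$, so their theorem does not give the original statements, which concern unweighted Laplacians.

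When only $f$ is constrained, large static expanders are known to give bounds above $\sqrt\chi$ (Kovalev et al., 2026). Yarmoshik & Klimenko (2026) extend this to changing networks and also trace the idea to a blog post of Bubeck. Our hypercube is an elementary instance of that idea.

### 1.3. Contributions

We reduce all three bounds to one lemma, whose main hypothesis is that no edge jumps over a moving gate. For the original statements, we apply it to a network that never changes and has an explicit spectrum.

For the stronger statements, we replace the two stars of Metelev et al. (2023b) by binary heaps. The graphs are given by a formula, and their condition number is bounded by summing a geometric series. No swapping procedure, edge weights or imported spectral estimate is needed.

*Table 1. The factor multiplying $\sqrt{L/\mu}\,\log(1/\varepsilon)$ in the lower bound.*

| Changes per round | Factor | Laplacian | Reference |
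|---|---|---|---|
| $cn^\alpha$ | $\chi$ | unweighted | Metelev et al. (2023a) |
| $12\log_2 n$ | $\chi/\log\chi$ | unweighted | Metelev et al. (2023a) |
| $12(d-1)$ | $\chi^{d/(d+1)}$ | unweighted | Metelev et al. (2023a) |
| $2$ | $\chi$ | weighted | Metelev et al. (2023b) |
| $6$ | $\chi$ | unweighted | Theorem 3.2 |

Section 2 fixes the setting and Section 3 states the results. Complete proofs are in Appendices A and B.

## 2. Definitions and Assumptions

### 2.1. Objective Functions

All functions are defined on $\ell_2$. A function is $L$-smooth if its gradient is $L$-Lipschitz. It is $\mu$-strongly convex if it stays convex after $\frac\mu2\|x\|^2$ is subtracted. For a quadratic, these conditions say that the Hessian lies between $\mu I$ and $LI$. We write $x_*$ for the minimizer of $f$, and $f_v^*$ for the convex conjugate of $f_v$.

### 2.2. Decentralized Communication

Round $k$ uses a connected undirected graph $\mathcal G_k=(\mathcal V,\mathcal E_k)$. The Laplacian of a graph $\mathcal G=(\mathcal V,\mathcal E)$ is the symmetric matrix of the form $\sum_{\{v,w\}\in\mathcal E}(z_v-z_w)^2$. We put $\chi(\mathcal G)=\lambda_{\max}/\lambda_{\min}^+$, the ratio of its largest eigenvalue to its smallest positive one.

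### 2.3. Decentralized Problem and Slowly-Changing Setup

A *problem* consists of the graphs $\mathcal G_k$ and the functions $f_v$. Its parameters are

$$
n=|\mathcal V|,\qquad \chi=\sup_k\chi(\mathcal G_k),\qquad \Delta=\max_k|\mathcal E_k\,\triangle\,\mathcal E_{k+1}|.
$$

As in Definitions 2.5 and 2.6 of Metelev et al. (2023a), a problem is called $L$-smooth and $\mu$-strongly convex when the average $f$ is.

## 3. Lower Bounds

### 3.1. First-order Decentralized Algorithms

Each node $v$ has a memory $\mathcal H_v\subseteq\ell_2$, which initially contains only $x_0=0$. There are two kinds of steps.

1. A *local step* replaces $\mathcal H_v$ by a subset of $\operatorname{span}\{x,\nabla f_v(x),\nabla f_v^*(x):x\in\mathcal H_v\}$.
2. The $k$-th *communication round* replaces $\mathcal H_v$ by a subset of the span of the memories of $v$ and its neighbours in $\mathcal G_k$.

Let $x_p$ be any vector in the span of all memories after at most $p$ rounds and any number of local steps. A round may be left unused. Our bounds therefore also hold if local steps count towards $p$ and the network changes during them.

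### 3.2. Main Results

The first theorem collects Theorems 3.1, 3.3 and 3.5 of Metelev et al. (2023a).

**Theorem 3.1.** *Let $M,\alpha,c>0$ and $d\in\mathbb N$. Fix a row of the table below, where $K$ is an absolute constant, and let $L>A\mu>0$. There is an $L$-smooth, $\mu$-strongly convex problem with $n>M$, $\chi>M$ and the indicated bound on $\Delta$, on which every first-order decentralized algorithm satisfies*

$$
\|x_p-x_*\|^2\ \ge\ \Big(1-\sqrt{A\mu/L}\Big)^{rp+2}\,\|x_0-x_*\|^2\qquad\text{for all }p\in\mathbb N.\tag{2}
$$

| Regime | Bound on $\Delta$ | $A$ | $r$ |
|---|---|---|---|
| polynomial | $cn^\alpha$ | $24$ | $K/\chi$ |
| logarithmic | $12\log_2n$ | $10$ | $12\log_2(\chi/2)/\chi$ |
| constant | $12(d-1)$ | $24$ | $K\chi^{-d/(d+1)}$ |

The original statements allow $K$ to depend on $\alpha,c$ or $d$. Their hypotheses are printed as $L>24$ and $L>10$. We read these as conditions on $L/\mu$, which is exactly what makes the base in (2) positive. If a nonpositive base is replaced by zero, as in the original proofs, the remaining cases are trivial.

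The original proofs also track the condition numbers of the individual functions $f_v$. The next theorem gives that stronger form.

**Theorem 3.2.** *Theorem 3.1 holds, with $K=288$, even if every $f_v$ must be $L$-smooth and $\mu$-strongly convex. More precisely, for $L>6\mu>0$ and $T\in\mathbb N$, there are two such problems on $n=3T$ nodes that satisfy (2) with $A=6$ and $r=2/T$:*

1. *one with $\Delta\le6$ and $T<\chi\le144\,T$;*
2. *one with $\Delta=0$ and $T<\chi\le36\,T^2$.*

**Corollary 3.3.** *Let $L>10\mu$. On the first of these problems, reaching $\|x_p-x_*\|^2\le\varepsilon\|x_0-x_*\|^2$ takes*

$$
\Omega\Big(\chi\sqrt{L/\mu}\,\log\frac1\varepsilon\Big)
$$

*rounds. On the second, the same holds with $\sqrt\chi$ in place of $\chi$.*

### 3.3. Discussion

The original construction keeps the shape of a tree fixed and permutes its nodes. The informed set can then grow by one node on every level in each round, which causes the losses in the logarithmic and constant regimes. Here one tree grows while the other shrinks, and a single node separates them at all times.

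**Meaning of lower bounds.** Our example for Theorem 3.1 is static. This does not contradict acceleration on fixed networks, because two of its local functions have smoothness constant of order $nL$. Theorem 3.2 excludes such imbalance, so its factor $\chi$ is caused by the changing links.

## 4. Conclusion

One gate argument proves the lower bounds in all three regimes. With unweighted Laplacians and uniformly conditioned local functions, six edge changes per round already rule out consensus acceleration, even on trees of maximum degree three.

# Supplementary material

## A. Proof of Theorem 3.1

Fix $T\in\mathbb N$ and give every node an integer *position*. Let $\mathcal V_1$ be the set of nodes at positions $\le0$, and $\mathcal V_2$ the set at positions $>T$. The *gate* $g_k$ of round $k$ is the $k$-th term of the periodic sequence

$$
1,2,\dots,T,\quad T,\dots,2,1,\quad 1,2,\dots,T,\quad\dots
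$$

**Lemma A.1.** *Let $L>6\mu>0$ and $|\mathcal V_1|=|\mathcal V_2|=\theta n>0$. Suppose that, for every $k$, no edge of $\mathcal G_k$ joins a position $<g_k$ to a position $>g_k$. Then there are smooth, strongly convex functions $f_v$, with $L$-smooth and $\mu$-strongly convex average, for which (2) holds with $A=6$ and $r=2/T$. If $\theta=1/3$, every $f_v$ is itself $L$-smooth and $\mu$-strongly convex.*

*Proof.* **The functions.** For $y=(y_1,y_2,\dots)\in\ell_2$, put $y_0=1$ and

$$
Q_1(y)=\sum_{j=0,2,4,\dots}(y_j-y_{j+1})^2,\qquad Q_2(y)=\sum_{j=1,3,5,\dots}(y_j-y_{j+1})^2.
$$

Let $f_v=\frac\mu2\|y\|^2+\frac{L-\mu}{12\theta}Q_i$ for $v\in\mathcal V_i$, and $f_v=\frac\mu2\|y\|^2$ for all other nodes. Then

$$
f=\frac\mu2\|y\|^2+\frac{L-\mu}{12}(Q_1+Q_2).
$$

The terms of $Q_i$ involve disjoint coordinates, so its Hessian lies between $0$ and $4I$. This gives all the claims about smoothness and strong convexity.

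Let $q\in(0,1)$ solve $(L-\mu)(1-q)^2=6\mu q$. The sequence $y_j=q^j$ satisfies the optimality conditions

$$
\mu y_j+\frac{L-\mu}6(2y_j-y_{j-1}-y_{j+1})=0\qquad(j\ge1),
$$

so $x_*=(q,q^2,\dots)$. Also $L(1-q)^2=\mu\big(6q+(1-q)^2\big)\le6\mu$, so $q\ge1-\sqrt{6\mu/L}$.

**Local steps.** Let $S_m=\{y\in\ell_2:y_j=0\text{ for all }j>m\}$. Suppose $f_v$ does not contain the term $(y_m-y_{m+1})^2$. Then $f_v$ is a function of $y_1,\dots,y_m$ plus a positive definite quadratic form in the other coordinates. Hence $\nabla f_v(y)\in S_m$ if and only if $y\in S_m$, and both $\nabla f_v$ and its inverse $\nabla f_v^*$ preserve $S_m$. Thus a local step can leave $S_m$ only in $\mathcal V_1$ when $m$ is even, and only in $\mathcal V_2$ when $m$ is odd.

**Sweeps.** Sweep $m$ consists of rounds $(m-1)T+1,\dots,mT$, each with the local steps that precede it. We show by induction that all memories lie in $S_m$ throughout sweep $m$. When the sweep starts, they lie in $S_{m-1}$.

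Let $m$ be odd, so that the gate runs through $g=1,\dots,T$. Consider the statement

> $I(g)$: all memories lie in $S_m$, and those at positions $\ge g$ lie in $S_{m-1}$.

At the start, $I(1)$ holds. Local steps preserve $I(g)$, because nodes at positions $\ge g$ are outside $\mathcal V_1$ and nodes at positions $<g$ are outside $\mathcal V_2$. The round with gate $g$ turns $I(g)$ into $I(g+1)$, because positions $>g$ hear only from positions $\ge g$. This proves the claim for odd $m$. For even $m$, reflect the positions by $t\mapsto T+1-t$ and exchange the roles of $\mathcal V_1$ and $\mathcal V_2$.

Consequently $x_p\in S_m$ for $m=\lfloor p/T\rfloor+1$, and

$$
\|x_p-x_*\|^2\ge\sum_{j>m}q^{2j}=q^{2m}\|x_*\|^2\ge\Big(1-\sqrt{6\mu/L}\Big)^{2p/T+2}\|x_0-x_*\|^2.\qquad\square
$$

*Proof of Theorem 3.1.* Take an integer $T\ge\max\{M,3\}$, and let every $\mathcal G_k$ be the hypercube $\{0,1\}^{T+1}$. Then $\Delta=0$. The position of a node $v$ is its number of ones, $|v|$. Adjacent nodes have consecutive positions, and $\mathcal V_1,\mathcal V_2$ are single nodes, so Lemma A.1 applies.

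The functions $v\mapsto(-1)^{\langle u,v\rangle}$, for $u\in\{0,1\}^{T+1}$, form an eigenbasis of the Laplacian with eigenvalues $2|u|$. Hence $n>\chi=T+1>M$.

So (2) holds with $A=6$ and $r=2/T\le4/\chi$. Increasing $A$ or $r$ only weakens (2), and all three rows follow with $K=4$. $\square$

## B. Proof of Theorem 3.2

We need one spectral estimate. It is the classical path argument (Diaconis & Stroock, 1991), written as a geometric series.

**Lemma B.1.** *Let $\mathcal G$ be a rooted tree of depth $h\ge1$ in which each node has at most $b$ children. Then*

$$
\chi(\mathcal G)\le2(b+1)R^2,\qquad\text{where } R=\sum_{j=0}^{h-1}b^{j/2}.
$$

*Proof.* All degrees are at most $b+1$, and $(z_v-z_w)^2\le2z_v^2+2z_w^2$. Hence $\lambda_{\max}\le2(b+1)$.

On vectors that vanish at the root $o$, define $(Pz)_v=z_{\mathrm{parent}(v)}$ for $v\ne o$, and $(Pz)_o=0$. Then $\|P\|\le\sqrt b$ and $P^h=0$. So $(I-P)^{-1}=\sum_{j<h}P^j$ has norm at most $R$.

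Let $u\perp\mathbf 1$ be a unit eigenvector for $\lambda_{\min}^+$, and put $z=u-u_o\mathbf 1$. Then $\|z\|\ge1$, and

$$
\|(I-P)z\|^2=\sum_{v\ne o}(u_v-u_{\mathrm{parent}(v)})^2=\lambda_{\min}^+.
$$

Therefore $1\le R^2\lambda_{\min}^+$. $\square$

*Proof of Theorem 3.2.* Let $\mathcal V=\{1,\dots,n\}$ with $n=3T$, and give node $v$ the position $v-T$. Then $\theta=1/3$.

**The changing network.** Write $\bar v=n+1-v$. For $T<s\le2T$, let $\mathcal B_s$ be the tree with edges

$$
\{s,1\},\qquad\{s,n\},\qquad\{v,\lfloor v/2\rfloor\}\ \ (2\le v<s),\qquad\{\bar v,\overline{\lfloor v/2\rfloor}\}\ \ (2\le v<\bar s).
$$

In words, the nodes below $s$ form a binary heap (Williams, 1964) with top $1$. The nodes above $s$ form a mirrored heap with top $n$, and $s$ joins the two tops. No edge jumps over $s$, so Lemma A.1 applies to $\mathcal G_k=\mathcal B_{T+g_k}$.

To pass from $\mathcal B_s$ to $\mathcal B_{s+1}$, delete $\{s,1\}$, $\{s,n\}$ and the edge at the leaf $s+1$. Then add $\{s+1,1\}$, $\{s+1,n\}$ and $\{s,\lfloor s/2\rfloor\}$. The gate moves by at most one per round, so $\Delta\le6$.

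Rooted at $s$, the tree $\mathcal B_s$ is binary. The $v$-th node of either heap has depth $\lfloor\log_2v\rfloor+1$ with $v<2T$, so $2^h\le4T$. Lemma B.1 gives

$$
\chi\le\frac{6\cdot2^h}{(\sqrt2-1)^2}\le36\cdot2^h\le144\,T.
$$

**The static network.** As in Scaman et al. (2017), let every $\mathcal G_k$ be the path $1,2,\dots,n$. Lemma A.1 applies again. Lemma B.1 with $b=1$ and $h<3T$ gives $\chi\le36\,T^2$.

**The bound $\chi>T$.** In both networks, exactly one edge of $\mathcal G_1$ leaves $\mathcal V_1=\{1,\dots,T\}$. The vector equal to $2$ on $\mathcal V_1$ and $-1$ elsewhere is orthogonal to $\mathbf 1$, so $\lambda^+_{\min}\le9/(6T)$. Node $T+1$ has degree two, so $\lambda_{\max}\ge2$. Hence $\chi\ge4T/3$. This proves items 1 and 2.

**The three regimes.** Choose $T>\max\{M,2^{25}\}$ with $c(3T)^\alpha\ge6$. The changing network has $\Delta\le6$ and

$$
\frac2T\le\frac{288}{\chi}\le\min\Big\{\frac{12\log_2(\chi/2)}{\chi},\ 288\,\chi^{-d/(d+1)}\Big\}.
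$$

It therefore gives the polynomial row, the logarithmic row, and the constant row for $d\ge2$. For $d=1$, use the path, which has $\Delta=0$ and $2/T\le12\chi^{-1/2}$. $\square$

*Proof of Corollary 3.3.* Put $\delta=\sqrt{6\mu/L}<\sqrt{0.6}$. In this range $1-\delta\ge e^{-2\delta}$. By Theorem 3.2, accuracy $\varepsilon$ requires $\varepsilon\ge e^{-2\delta(2p/T+2)}$, that is,

$$
p\ge\frac T2\Big(\sqrt{\frac{L}{24\mu}}\,\ln\frac1\varepsilon-2\Big).
$$

Finally, $T\ge\chi/144$ for the changing network and $T\ge\sqrt\chi/6$ for the path. $\square$
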